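# Learning Sums of Markov-Dependent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning the distribution of a sum of $n$ random variables with values in $\{0,\dots,R\}$, emitted by an unknown time-homogeneous Markov chain with $k$ states. The learner sees independent copies of the sum and nothing else. For independent summands, the sample size is known not to grow with $n$. We prove that this remains true under Markov dependence, with no assumption on mixing, irreducibility or periodicity. Our estimator reaches total variation error $\varepsilon$ from $(kR\log(1/\varepsilon))^{O(1)}/\varepsilon^2$ samples, in time polynomial in $k$, $R$, $1/\varepsilon$ and $\log n$. We also show that $\Omega(k^2R/\varepsilon^2)$ samples are necessary. The upper bound rests on a structure theorem: the law of every such sum is close to a piecewise polynomial with periodic coefficients, whose number of pieces, degree and periods are bounded independently of $n$.

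## 1 Introduction

A sum of $n$ small integer random variables can take on the order of $n$ values. Learning an arbitrary distribution on that many values requires on the order of $n$ samples. A basic finding of distribution learning is that independence removes this cost. Sums of independent Bernoulli variables can be learned in total variation from a number of samples that does not depend on $n$ [7], and so can sums of independent bounded integer variables [6, 12].

Many sums of interest have dependent terms. Examples are the number of errors in a block sent over a bursty channel, the number of occurrences of a motif in a Markov text, and the total reward of a stationary policy in an episode of a tabular Markov decision process. In each case a finite-state chain emits the summands.

Such a sum can stay far from Gaussian however large $n$ is. If a two-state chain switches with probability $1/n$, the time it spends in one state has large atoms at $0$ and $n$, with the remaining mass spread between them. With more states, periodic patterns and peaks of very different widths can coexist.

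This leads to two questions: a) Can the law of a Markov-dependent sum be learned from a number of samples independent of $n$? b) Can it be learned in polynomial time? We show that the answer to both is yes for every time-homogeneous chain.

### 1.1 Our Contributions

We consider chains with $k$ states that emit rewards in $\{0,\dots,R\}$. Neither the states nor the individual rewards are observed.

As far as we know, the best bound previously available for this class was the generic one. Discretizing the parameters and applying hypothesis selection [11] gives $O(k^2R\,\varepsilon^{-2}\log(nkR/\varepsilon))$ samples, through a search over $(nkR/\varepsilon)^{O(k^2R)}$ candidates. We know of no published bound free of $n$, even for $k=2$ and $R=1$. We prove the following.

1. The law of the sum can be learned to total variation error $\varepsilon$ from $(kR\log(1/\varepsilon))^{O(1)}/\varepsilon^2$ samples, in time $\mathrm{poly}(k,R,1/\varepsilon,\log n)$. Without the time bound, a sample of the same order gives a proper estimator that tolerates misspecification.
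2. The law is within $\ell^1$ distance $\eta$ of a piecewise polynomial with periodic coefficients. The number of pieces, the degree and the periods involved are all $(kR\log(1/\eta))^{O(1)}$.
3. Every learner needs $\Omega(k^2R/\varepsilon^2)$ samples when $n$ is large, so our dependence on $\varepsilon$ is optimal up to logarithms. We do not determine the optimal powers of $k$ and $R$.

The main technical obstacle is that the chain may have many time scales, and exponentially many sets of states may be visited with comparable probability. We show that the sum nevertheless concentrates on polynomially many windows, and that it splits into parts that are each smooth at the scale of their windows.

### 1.2 Related Works

**Learning Sums of Independent Variables.** Daskalakis, Diakonikolas and Servedio [7] obtained a bound free of $n$ for Bernoulli summands. Daskalakis et al. [6] extended it to summands in $\{0,\dots,R\}$, and Diakonikolas, Kane and Stewart [12] reduced the sample size to $\widetilde O(R/\varepsilon^2)$. Vector-valued sums were treated in [8]. De, Long and Servedio [9] studied summands with a sparse common support, using shift invariance and kernel estimators. All these works allow non-identical summands but require independence. Our class allows dependence but requires time-homogeneity, which Theorem 3.3(b) shows cannot be dropped.

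**Limit Theorems and Estimation for Markov Chains.** Dobrushin [13] described the limit laws of occupation times for two-state chains whose parameters vary with $n$. Barbour and Lindvall [2] and Xia and Zhang [21] gave total variation approximations by translated Poisson, binomial and negative binomial laws. Their errors depend on the chain, and the example above shows that no approximation by these families is uniformly accurate. Work on estimating a transition matrix, such as [20], assumes that the states are observed.

**Approximation and Adaptive Estimation.** Chan et al. [5] developed piecewise polynomial approximation as a general route to density estimation. Splitting a total variation error into a kernel smoothing error and an error in smoothed statistics is a standard device. Chae and Walker [4] use it for smooth densities, and Zhang et al. [22] apply it to discounted returns with smooth reward densities and observed transitions. Our rewards are discrete, so smoothness has to be derived from the chain.

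We also use Whittle's formula [19], the hitting time bound of Norris, Peres and Zhai [17], barycentric spanners [1], and a Jackson-type construction from approximation theory [10]. The estimator combines reproducing filters for shift-invariant spaces [15] with a selection rule in the style of Lepski [16].

Section 2 sets up the problem, Section 3 states the results and describes their proofs, and Section 4 lists open questions. The full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Setting

An *edge* is a triple $e=(x,y,r)\in[k]\times[k]\times\{0,\dots,R\}$. It leaves state $x$, enters state $y$, and has reward $r_e=r$. A chain is specified by an initial distribution and by probabilities $p_e$ that sum to one over the edges leaving each state.

Let $S$ be the total reward of the first $n$ edges traversed, and let $\mathcal M(k,R,n)$ be the set of all possible laws of $S$. This class includes additive functionals of Markov chains and sums of emissions of hidden Markov models. The learner knows $k,R,n$ and receives independent samples from an unknown $P\in\mathcal M(k,R,n)$.

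Throughout, $k\ge2$, $R\ge1$ and $\varepsilon,\delta,\eta\in(0,1/4]$. Intervals are intervals of integers. For $g:\mathbb Z\to\mathbb R$ we write $\|g\|_I=\sum_{s\in I}|g(s)|$ and $\|g\|_1=\|g\|_{\mathbb Z}$. We identify a distribution with its mass function, so that $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

### 2.2 Quasi-polynomials and Reproducing Filters

Define the space of quasi-polynomials
$$
\mathcal F_D=\operatorname{span}\big\{s\mapsto s^a\,\mathbf 1\{s\equiv b \bmod q\}\;:\;0\le a\le D,\ \ 0\le b<q\le D\big\}.
$$
It is invariant under integer shifts, and its dimension is at most $\rho:=(D+1)D^2$.

**Proposition 2.1** (cf. [15]). *For every integer $T\ge1$ there is a function $\phi_T$, supported on $\{|h|<T\}$ and bounded by $\rho/T$ in absolute value, such that the operator*
$$
\mathcal K_Tg(s):=\sum_h\phi_T(h)\,g(s+h)
$$
*satisfies $\mathcal K_Tf=f$ for all $f\in\mathcal F_D$. Each value $\phi_T(h)$ is computable in time $\mathrm{poly}(D,\log T)$.*

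In particular, $\|\mathcal K_Tg\|_1\le2\rho\|g\|_1$. We include the short proof in Appendix D.

## 3 Statistical Analysis

### 3.1 Results on Approximation

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds with*
$$
t=D=\big\lceil (kR\log(1/\eta))^C\big\rceil,\qquad B=(kR/\eta)^C .
$$
*For every $n$ and every $P\in\mathcal M(k,R,n)$, there are a partition of $\{0,\dots,nR\}$ into at most $t$ intervals and a function $f$ supported on $\{0,\dots,nR\}$ such that*

*(a) $\|P-f\|_1\le\eta$;*

*(b) on each interval $J$ of the partition, $f$ agrees with an element of $\mathcal F_D$ and satisfies $|f|\le B/|J|$.*

The proof, given in Appendix B, works with the vector $N$ that counts how often each edge is used. It has three steps.

First, each state is visited a number of times that is either zero or lies in one of logarithmically many dyadic ranges. The range of one state controls the counts of all states connected to it by frequently used edges.

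Second, we perturb $N$ by circulations. A circulation changes both the length of the path and its reward, so its effect is a vector in the plane. Up to a polynomial factor, two such vectors generate all the others. Hence two states and their dyadic ranges, together with a bounded correction, determine a window containing $S$. This is why there are only polynomially many windows.

Third, Whittle's formula shows that the probability of $N$ is a bounded analytic function along these circulations. The law of $S$ therefore splits into parts with very small high-order differences, and these are close to quasi-polynomials.

### 3.2 Results on Estimation

With $t,D,B,\rho$ as above, set
$$
t'=2t\big(\lceil\log_2(B/\eta)\rceil+2\big),\qquad \alpha=\frac{\varepsilon}{35t'} .
$$
We take $\eta=(\varepsilon/(kR))^{C_1}$, with the absolute constant $C_1$ large enough that $(1+2\rho)\eta\le\alpha$. This is possible because $t'$ and $\rho$ are polynomial in $kR\log(1/\eta)$. Finally, let
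$$
m_1=\lceil\alpha^{-1}\log(6t'/\delta)\rceil,\qquad m_2=\lceil C_2\rho^2\alpha^{-2}\log(m_1/\delta)\rceil
$$
for a large absolute constant $C_2$. The estimator is as follows.

1. Draw $m_1$ samples. The *cut points* are $0$, $nR+1$, and the numbers $s$ and $s+1$ for each sampled value $s$. A *candidate* is an interval $[a,b)$ whose endpoints $a<b$ are cut points.
2. Draw $m_2$ new samples, with empirical distribution $\widehat P$. For each candidate $I$, let $\hat f_I=\mathcal K_{|I|}\widehat P$.
3. For all candidates $J\subseteq I$, estimate $\|\hat f_I-\hat f_J\|_J$ and $\|\hat f_I\|_J$ using $m_2$ uniformly random points of $J$. *Accept* $I$ if, for every candidate $J\subseteq I$, these estimates are at most $5\alpha$ and $\widehat P(J)+4\alpha$, respectively.
4. Select at most $t'$ disjoint accepted candidates with the largest total $\widehat P$-mass. Let $\hat f$ equal $\hat f_I$ on each selected $I$ and zero elsewhere. Output the distribution $\widetilde P$ proportional to $\max(\hat f,0)$.

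**Theorem 3.2.** *For every $n$ and every $P\in\mathcal M(k,R,n)$, the estimator uses*
$$
\frac{(kR\log(1/\varepsilon))^{O(1)}\,\log(1/\delta)}{\varepsilon^2}
$$
*samples and runs in time $\mathrm{poly}(k,R,1/\varepsilon,\log n,\log(1/\delta))$. With probability at least $1-\delta$, it satisfies $\mathrm{TV}(\widetilde P,P)\le\varepsilon$, and $\widetilde P$ can be sampled in expected polynomial time.*

Away from the unknown breakpoints of Theorem 3.1, the filter has negligible bias, and its stochastic error does not depend on the length of the interval. Step 3 ensures that an accepted interval is harmless even when it contains a breakpoint. The proof is in Appendix C.

**Extension: Misspecified Models.** If computation is unrestricted, the output can itself be a Markov sum, and the data need not come from the class.

**Corollary 3.1.** *There is an estimator with the following property. Given $(kR\log(1/\varepsilon))^{O(1)}\varepsilon^{-2}\log(1/\delta)$ samples from an arbitrary distribution $Q$ on $\mathbb Z$, it outputs $\widetilde P\in\mathcal M(k,R,n)$ such that, with probability at least $1-\delta$,*
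$$
\mathrm{TV}(\widetilde P,Q)\le3\inf_{P\in\mathcal M(k,R,n)}\mathrm{TV}(P,Q)+\varepsilon .
$$

### 3.3 Results on Lower Bounds

**Theorem 3.3.** *Let $\varepsilon$ be below a small absolute constant, and consider learners that reach total variation error $\varepsilon$ with probability at least $3/4$.*

*(a) For $k\ge4$ and all sufficiently large $n$, learning $\mathcal M(k,R,n)$ requires $\Omega(k^2R/\varepsilon^2)$ samples.*

*(b) If the edge probabilities may depend on time, then $\Omega(n/\varepsilon^2)$ samples are required, already for $k=2$ and $R=1$.*

Part (a) matches the number of parameters of the chain, even though each observation is a single integer. Corollary 3.1 and Theorem 3.3 are proved in Appendix D.

## 4 Discussions

We have shown that sums emitted by a homogeneous finite-state chain can be learned efficiently from a sample whose size depends on neither the number of summands nor the mixing time.

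Three questions remain. The powers of $k$ and $R$ in our upper bound are large, and we do not know whether $\widetilde O(k^2R/\varepsilon^2)$ samples suffice. Our efficient estimator does not output a chain, so efficient proper learning is open. Finally, we have treated only scalar rewards, and it would be interesting to find the analogue of [8] for vector-valued Markov sums.

## Appendix A. Notations and Some Basic Facts

We may assume that the initial state is deterministic. To arrange this, add a new state that is left at the first step with reward $0$. This replaces $(k,n)$ by $(k+1,n+1)$ and affects only the constant in Theorem 3.1.

Let $E$ be the set of edges with $p_e>0$, and let $E_x$ be those leaving $x$. For $v\in\mathbb R^E$ put
$$
v_x=\sum_{e\in E_x}v_e,\qquad \ell(v)=\sum_ev_e,\qquad r(v)=\sum_er_ev_e,\qquad \pi(v)=(\ell(v),r(v)).
$$
We call $v$ a *circulation* if its inflow equals its outflow at every state. Its entries may be negative.

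A *count vector* lists the edge multiplicities of a path of length $n$ from the initial state. We write $\mathbf N$ for the count vector of the random path, so that $S=r(\mathbf N)$.

Let $d=k^2(R+1)$, so $|E|\le d$. Fix an integer $j\ge\log_2d\ge3$, to be chosen at the end, and set
$$
L=5j,\qquad \delta_0=\frac{c_0}{dL^2},\qquad K=\Big(\frac{192jd^3}{\delta_0}\Big)^2,\qquad \beta=\frac{\delta_0}{128j},\qquad A=16kdK .
$$
Here $c_0\le1/20$ is a small absolute constant, fixed in Lemma B.5. Note that $K\ge10^6d^2L^2$. In Appendix B, "poly" denotes a quantity bounded by $(dj)^{O(1)}$, and all implied constants are absolute.

For a count vector $N$ and $\kappa>0$, let $\mathcal B(N,\kappa)$ be the set of circulations $v$ such that, for all $x$ and all $e\in E_x$,
$$
v_e=0\ \text{ if }\ p_eN_x<\kappa,\qquad |v_x|\le N_x,\qquad |v_e-p_ev_x|\le\sqrt{p_eN_x}.
$$
This set is compact, convex and symmetric. The next fact follows directly from the definition.

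**Proposition A.1.** *Let $v\in\mathcal B(N,\kappa)$. If $N'_x\ge N_x/4$ for every $x$ such that $v$ is not identically zero on $E_x$, then $v\in4\mathcal B(N',\kappa/4)$.*

## Appendix B. Analysis of Theorem 3.1

### Typical count vectors

**Lemma B.1.** *There are sets $\mathcal J_x$, each consisting of at most $11j$ nonnegative integers, such that with probability at least $1-2\cdot4^{-j}$ the vector $N=\mathbf N$ satisfies, for all $x$ and all $e\in E_x$,*
$$
N_x=0\quad\text{or}\quad\lfloor\log_2N_x\rfloor\in\mathcal J_x,\tag{1}
$$
$$
|N_e-p_eN_x|\le L\big(1+\sqrt{p_eN_x}\big).\tag{2}
$$

*Proof.* Fix $x$ and put $\theta=4^{-j}/(3k^2)$. Let $\xi_1,\xi_2,\dots$ be independent copies of the return time to $x$, truncated at $n$, and let $a=\mathbb E\xi_1/n$. For $1\le m\le n$ define
$$
V(m)=\min\{i:\xi_1+\dots+\xi_i\ge m\}.
$$
This is the number of visits to $x$ during $m$ consecutive times, the first of which is a visit.

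Wald's identity gives $an\,\mathbb EV(n)\le2n$. Markov's inequality then gives
$$
\mathbb P\Big(V(n)>\frac2{\theta a}\Big)\le\theta,\qquad
\mathbb P\Big(V(\lceil\theta n\rceil)<\frac{\theta^2}a\Big)\le\mathbb P\Big(\sum_{i\le\theta^2/a}\xi_i\ge\theta n\Big)\le\theta .
$$

Let $H\ge0$ be the first time the chain is at $x$. If $H\ge n$, then $N_x=0$. Otherwise, by the strong Markov property, we may write $N_x=V(n-H)$. Lemma E.1 gives
$$
\mathbb P(n-\theta n<H<n)\le\theta n\cdot\frac k{(1-\theta)n}\le2k\theta .
$$
So, outside an event of probability at most $3k\theta$, either $N_x=0$ or $N_x\in[\theta^2/a,\,2/(\theta a)]$. This range meets at most $\log_2(2/\theta^3)+2\le11j$ dyadic intervals, which define $\mathcal J_x$. Summing over $x$, (1) fails with probability at most $4^{-j}$.

For (2), generate in advance an i.i.d. sequence of edges from $E_x$ for each $x$, and let the chain use the next one whenever it leaves $x$. Apply Lemma E.2 to each $e\in E_x$ with $M=2^{i+1}$, for each $i\in\mathcal J_x$. The total failure probability is at most $22jd\exp(-L)\le4^{-j}$. When $2^i\le N_x<2^{i+1}$, the resulting deviation bound is at most $2\sqrt{Lp_eN_x}+L$, which implies (2). ∎

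Call a count vector *typical* if it satisfies (1) and (2). A typical $N$ *carries the label* $(x,i)$ if $2^i\le N_x<2^{i+1}$. At most $11jk$ labels occur.

An edge $e\in E_x$ is *heavy* for $N$ if $p_eN_x\ge K$, and *light* otherwise. By (2), heavy edges have $N_e\ge K/2$ and light edges have $N_e\le2K$. The *$N$-components* are the connected components of the undirected graph on $[k]$ formed by the heavy edges.

**Lemma B.2.** *If typical vectors $N$ and $N'$ both carry the label $(x,i)$, then $N'_y\ge N_y/4$ for every $y$ in the $N$-component of $x$.*

*Proof.* Suppose some $y$ in this component violates the inequality. Consider the ratios $N'_z/N_z$, read as $+\infty$ when $N_z=0$. The ratio at $x$ exceeds $1/2$, and the ratio at $y$ is below $1/4$. By pigeonhole, there is an open interval $(\lambda,\lambda_+)\subseteq(1/4,1/2)$ of length $1/(4k)$ that contains no ratio.

Let $X$ be the set of states with ratio at least $\lambda_+$. Then $x\in X$ and $y\notin X$. Moreover, $N'_z\ge\lambda_+N_z$ on $X$, and $N'_z\le\lambda N_z$ off $X$.

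Let $F^+$ be the edges from $X$ to its complement, and $F^-$ the edges in the opposite direction. Write $N(F)=\sum_{e\in F}N_e$ and $c=N(F^+)$. A path crosses the cut alternately in the two directions, so
$$
|N(F^-)-c|\le1,\qquad N'(F^+)\le N'(F^-)+1 .
$$
Some edge that is heavy for $N$ crosses the cut, so $c\ge K/2-1$.

Put $\theta=1/(20k)$ and $b=dL^2/\theta$. By (2) and the AM–GM inequality,
$$
|N_e-p_eN_z|\le\theta p_eN_z+L^2/\theta\qquad(e\in E_z),
$$
and the same holds for $N'$. Summing over $F^+$ and over $F^-$ gives
$$
N'(F^+)\ge\frac{1-\theta}{1+\theta}\lambda_+(c-b)-b\ge(1-2\theta)\lambda_+c-2b,
$$
$$
N'(F^-)\le\frac{1+\theta}{1-\theta}\lambda(c+1+b)+b\le(1+3\theta)\lambda c+2b+1 .
$$
Hence $c\big(\frac1{4k}-\frac52\theta\big)\le4b+2\le5b$, that is, $c\le800k^2dL^2$. This contradicts $c\ge K/2-1$. ∎

### Polynomially many windows

The next lemma places the reward of each typical vector in a window. It also supplies a circulation that preserves the length and moves the reward by a $1/\mathrm{poly}$ fraction of that window.

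**Lemma B.3.** *The typical vectors can be divided into poly many types $\tau$, each with a center $c_\tau\in\mathbb Z$ and a scale $\sigma_\tau\ge0$, such that for every $N$ of type $\tau$:*

*(a) $|r(N)-c_\tau|\le A\sigma_\tau$;*

*(b) some $v\in4\mathcal B(N,K/4)$ has $\pi(v)=(0,\sigma_\tau)$.*

*Proof.* **Removing the light edges.** Decompose a path with count vector $N$ into one simple path and a collection of simple directed cycles. Let $z$ count the edges of the simple path and of all cycles that contain a light edge. There are at most $2dK$ such cycles, so $0\le z_e\le z_x\le3dK$ for $e\in E_x$.

The vector $w=N-z$ is a circulation supported on heavy edges, and $0\le w_x\le N_x$. For a heavy edge $e\in E_x$,
$$
|w_e-p_ew_x|\le2L\sqrt{p_eN_x}+3dK\le4dK\sqrt{p_eN_x}.
$$
For a light edge, $|w_e-p_ew_x|\le p_eN_x\le\sqrt K\sqrt{p_eN_x}$. Thus $w\in4dK\,\mathcal B(N,K)$. The restriction of $w$ to any $N$-component is a circulation and lies in the same set.

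**A set of circulations for each label.** For a label $a=(x,i)$, let $V_a$ be the union, over all typical $N'$ carrying $a$, of
$$
\{v\in\mathcal B(N',K):v\text{ is supported within the $N'$-component of }x\}.
$$
This is a finite union, so $V_a$ is compact and symmetric. By Lemma B.2 and Proposition A.1,
$$
V_a\subseteq4\mathcal B(N,K/4)\quad\text{for every typical $N$ carrying $a$.}\tag{3}
$$
For labels $a,b$, define the compact symmetric convex set
$$
\mathcal Z_{ab}=\operatorname{conv}\big(\pi(V_a)\cup\pi(V_b)\big)\subset\mathbb R^2 .
$$

**Two labels suffice.** Given $N$, let $Y$ be the union of $\pi(V_a)$ over the labels $a$ carried by $N$. If $Y$ spans the plane, choose $y^1,y^2\in Y$ maximizing $|\det(y^1,y^2)|$. Otherwise let $y^1=y^2$ be a longest vector of $Y$. In both cases, every point of $Y$ is a combination of $y^1$ and $y^2$ with coefficients in $[-1,1]$. In the first case this follows from Cramer's rule.

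Choose labels $a,b$ carried by $N$ with $y^1\in\pi(V_a)$ and $y^2\in\pi(V_b)$. Then $Y\subseteq2\mathcal Z_{ab}$. Summing the restrictions of $w$ over at most $k$ components gives
$$
\pi(w)\in8kdK\,\mathcal Z_{ab}.
$$

**Types.** Fix the above choices for each $N$, and define its type as $\tau=(a,b,\ell(z),r(z))$. The number of types is at most $(11jk)^2(3kdK+1)(3kdKR+1)$. Set
$$
\sigma_\tau=\max\{s\in\mathbb R:(0,s)\in\mathcal Z_{ab}\},
$$
and let $c_\tau=r(N')$ for one fixed vector $N'=w'+z'$ of this type.

If $N$ has type $\tau$, then $\ell(N)=\ell(N')=n$ and $\pi(z)=\pi(z')$. Therefore
$$
(0,\,r(N)-c_\tau)=\pi(w)-\pi(w')\in A\,\mathcal Z_{ab},
$$
which proves (a). Also, $(0,\sigma_\tau)=\pi(v)$ for some $v\in\operatorname{conv}(V_a\cup V_b)$, so (3) proves (b). ∎

The circulation in part (b) is real-valued. We next round it.

**Lemma B.4.** *Let $v$ be a circulation supported on $F\subseteq E$, with $\pi(v)=(0,\sigma)$ and $\sigma>0$. There is an integer $1\le q\le2d$ such that, for every $h\in q\mathbb Z$, some integer circulation $v^h$ supported on $F$ satisfies*
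$$
\pi(v^h)=(0,h),\qquad\|v^h-(h/\sigma)v\|_\infty\le3d^2 .
$$

*Proof.* The signed fundamental cycles $\chi_1,\chi_2,\dots$ of a spanning forest of $F$ form a basis of the circulations supported on $F$. There are at most $d$ of them. Each has entries in $\{0,\pm1\}$, with $|\ell(\chi_i)|\le k$ and $|r(\chi_i)|\le kR$. Write $(h/\sigma)v=\sum_iy_i\chi_i$.

Suppose first that the vectors $\pi(\chi_i)$ span the plane. After relabeling,
$$
q:=|\det(\pi(\chi_1),\pi(\chi_2))|\in[1,2k^2R].
$$
Round each $y_i$ with $i\ge3$ to a nearest multiple $y_i'$ of $q$, and solve $\sum_iy_i'\pi(\chi_i)=(0,h)$ for $y_1',y_2'$. The right-hand side of the resulting $2\times2$ system lies in $q\mathbb Z^2$, so $y_1'$ and $y_2'$ are integers.

The rounding changes the length by at most $dkq/2$ and the reward by at most $dkRq/2$. By Cramer's rule, $|y_i'-y_i|\le dk^2R\le d^2$ for $i=1,2$. Hence $v^h=\sum_iy'_i\chi_i$ differs from $(h/\sigma)v$ by at most $2d^2+dq/2\le3d^2$ in each entry.

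Otherwise the vectors $\pi(\chi_i)$ span the line through $(0,\sigma)$, so every $\ell(\chi_i)$ is zero. Relabel so that $q:=|r(\chi_1)|\ne0$. Round each $y_i$ with $i\ge2$ to a nearest multiple of $q$, and solve for $y'_1$. Then $y'_1$ is an integer within $dkR/2$ of $y_1$, and the same bound follows. ∎

### Smoothness along circulations

The available circulations depend on the approximate size of the counts. Conditioning on a sharp range of counts would destroy smoothness, so we condition on a noisy version of them.

Let $U_x=\log\mathbf N_x+G_x$, where the $G_x$ are independent centered Gaussians of variance $1/(4L)$ and $\log0=-\infty$. Let $\nu_u(N)$ be the joint density of $(\mathbf N,U)$, extended by zero to all $N\in\mathbb Z^E$. The reference measure $du$ is, in each coordinate, Lebesgue measure plus a unit mass at $-\infty$.

Call $N$ *compatible* with $u$ if $N$ is typical, $u_x=-\infty$ whenever $N_x=0$, and $|u_x-\log N_x|\le1/2$ whenever $N_x>0$. Let $b(u)$ be the $\nu_u$-mass of the incompatible vectors. By Lemma B.1 and the Gaussian tail bound,
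$$
\int b(u)\,du\le2\cdot4^{-j}+2k\exp(-L/2)\le3\cdot4^{-j}.\tag{4}
$$

**Lemma B.5.** *Let $N$ be compatible with $u$, and let $v\in\delta_0\mathcal B(N,K/16)$ satisfy $\ell(v)=0$. There is a function $\Phi$, holomorphic near the closed unit disc and bounded on that disc by $3\nu_u(N)$, such that*
$$
\Phi(\zeta)=\nu_u(N+\zeta v)\qquad\text{whenever }\zeta\in[-1,1]\text{ and }\zeta v\in\mathbb Z^E .
$$

*Proof.* Write $m_e=p_eN_x$ for $e\in E_x$, and $N(\zeta)=N+\zeta v$ for complex $|\zeta|\le1$. Call an edge *active* if $m_e\ge K/16$, and call a state active if an active edge leaves it. Only the counts of active edges and states vary with $\zeta$. Since $K/16\ge10^4L^2$, (2) shows that these satisfy
$$
|v_x|\le\delta_0N_x,\qquad|v_e|\le2\delta_0m_e,\qquad|N_e(\zeta)-m_e|\le(2L+1)\sqrt{m_e}+\delta_0m_e\le\frac{m_e}{10}.\tag{5}
$$

If $\zeta$ is real and $\zeta v$ is integral, then $N(\zeta)$ is a nonnegative integer vector with the same support, length and net flows as $N$. Lemma E.3 therefore gives $\nu_u(N(\zeta))=\Phi(\zeta)$, where $\Phi(\zeta)=\operatorname{Tree}(N(\zeta))\exp\Psi(\zeta)$ and
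$$
\begin{aligned}
\Psi(\zeta)=\text{const}&+\sum_{x\text{ active}}\Big[\log\Gamma(N_x(\zeta)+\iota_x)-2L\big(\log N_x(\zeta)-u_x\big)^2\Big]\\
&+\sum_{e\text{ active}}\Big[N_e(\zeta)\log p_e-\log\Gamma(N_e(\zeta)+1)\Big].
\end{aligned}
$$
Here $\iota_x=1$ if $x$ is the final state, and $\iota_x=0$ otherwise. By (5), this expression is holomorphic near the closed disc.

For an active state $x$ and any $e\in E_x$, put
$$
a_e=\frac{N_e(\zeta)}{p_eN_x(\zeta)}-1 .
$$
By (2) and the definition of $\mathcal B$,
$$
\sum_{e\in E_x}p_ea_e=0,\qquad |a_e|\le\frac{4L(1+\sqrt{m_e})}{m_e}.\tag{6}
$$

We use the standard estimate $(\log\Gamma)'(z+\iota)=\log z+O(1/|z|)$, valid for $\operatorname{Re}z\ge1$ and $\iota\in\{0,1\}$. By (5), each of the resulting error terms contributes $O(\delta_0)$ to $\Psi'$. By compatibility, each Gaussian term contributes $O(L\delta_0)$. Since $v_x$ is the sum of $v_e$ over the active edges leaving $x$, we obtain
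$$
\Psi'(\zeta)=-\sum_{e\text{ active}}v_e\log(1+a_e)+O(dL\delta_0).
$$

For active $e$, (5) and (6) give $|a_e|\le8L/\sqrt{m_e}\le1/2$ and $|v_e||a_e|^2=O(L^2\delta_0)$. It remains to bound the linear terms. By (6), for each active state $x$,
$$
\sum_{e\in E_x}v_ea_e=\sum_{e\in E_x}(v_e-p_ev_x)a_e .
$$
If $m_e\ge1$, we use $|v_e-p_ev_x|\le\delta_0\sqrt{m_e}$. If $m_e<1$, then $v_e=0$, so $|v_e-p_ev_x|\le\delta_0m_e$. In both cases the summand has modulus at most $8L\delta_0$. Hence
$$
|\Psi'(\zeta)|=O(dL^2\delta_0)=O(c_0).
$$
We fix $c_0$ so that this is at most $1/2$.

Finally, $\operatorname{Tree}$ is a polynomial of degree less than $k$ with nonnegative coefficients, and (5) gives $|N_e(\zeta)|\le(1+3\delta_0)N_e$. Therefore
$$
|\Phi(\zeta)|\le(1+3\delta_0)^k\exp(1/2)\,\Phi(0)\le3\nu_u(N).\qquad∎
$$

Define $g_u(s)=\sum_{N:\,r(N)=s}\nu_u(N)$, so that $P=\int g_u\,du$. Write $\Delta_hg(s)=g(s+h)-g(s)$, and let
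$$
\operatorname{err}(u)=3(j+1)3^{-j}\|g_u\|_1+2^jb(u).
$$
By (4),
$$
\int\operatorname{err}(u)\,du\le3(j+2)2^{-j}.\tag{7}
$$

Let $\Sigma$ consist of $0$ and all the scales $\sigma_\tau$. For $\sigma\in\Sigma$, a *window of scale $\sigma$* is a set $\mathbb Z\cap[c_\tau-A\sigma,\,c_\tau+A\sigma]$, where $\tau$ is any type. There are poly many windows.

**Lemma B.6.** *For every $u$ there are $\sigma(u)\in\Sigma$ and an integer $1\le q(u)\le2d$ such that:*

*(a) $g_u$ has mass at most $b(u)$ outside the windows of scale $\sigma(u)$;*

*(b) $\|\Delta_h^jg_u\|_1\le\operatorname{err}(u)$ for all $h\in q(u)\mathbb Z$ with $|h|\le\beta\sigma(u)$.*

*Proof.* If no vector is compatible with $u$, set $\sigma(u)=0$. Otherwise choose a compatible vector $N^\circ$ whose type has the largest scale, and let $\sigma(u)$ be that scale. We make all choices as functions of the set of compatible vectors, so they are measurable in $u$. Part (a) follows from Lemma B.3(a). If $\sigma(u)=0$, part (b) is trivial with $q(u)=1$.

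Suppose $\sigma=\sigma(u)>0$. Take $v$ from Lemma B.3(b) applied to $N^\circ$. Apply Lemma B.4 with $F$ equal to the set of edges $e\in E_x$, over all $x$, for which $p_eN^\circ_x\ge K/4$. This gives $q(u)$ and the circulations $v^h$.

Let $N$ be any compatible vector. Compatibility gives $N_x\ge N_x^\circ/4$ for all $x$. Hence $v\in16\mathcal B(N,K/16)$, and every edge of $F$ has $p_eN_x\ge K/16$.

Consider the rounding error $y=v^h-(h/\sigma)v$. It vanishes on $E_x$ unless $N_x\ge K/16$, and in that case
$$
|y_x|\le3d^3\le\frac{24d^3}{\sqrt K}N_x,\qquad
|y_e-p_ey_x|\le|y_e|+\sqrt{p_e}\,|y_x|\le\frac{24d^3}{\sqrt K}\sqrt{p_eN_x}.
$$
By the definitions of $\beta$ and $K$, we have $4j(16\beta+24d^3/\sqrt K)=\delta_0$. So for $|h|\le\beta\sigma$,
$$
4j\,v^h\in\delta_0\mathcal B(N,K/16)\qquad\text{for every compatible }N .
$$

Apply Lemma B.5 to $4jv^h$. The function $z\mapsto\Phi(z/(4j))$ is bounded by $3\nu_u(N)$ for $|z|\le4j$, and it equals $\nu_u(N+iv^h)$ at each integer $z=i$ in $[-j,j]$. By Cauchy's estimate, its $j$-th derivative on $[-j,j]$ has modulus at most
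$$
3\nu_u(N)\,\frac{j!}{(3j)^j}\le3\cdot3^{-j}\nu_u(N).
$$
The same bound holds for the $j$-th difference of $\nu_u$ along any progression of $j+1$ points with step $v^h$ that contains $N$.

Now sum the absolute $j$-th differences over all such progressions in $\mathbb Z^E$, for $h\neq0$. Each compatible vector lies in $j+1$ of them. The progressions containing no compatible vector contribute at most $2^jb(u)$ in total. The whole sum is therefore at most $\operatorname{err}(u)$. Since $r(v^h)=h$, grouping the progressions by the reward of their first point gives (b). ∎

### Completing the proof

Partition $\{0,\dots,nR\}$ into poly many intervals, each of which is either contained in or disjoint from any given window. For each piece $J$ and each $u$, we construct an approximation $f_{u,J}$ of $g_u$ on $J$. Write $\sigma=\sigma(u)$ and $q=q(u)$.

If $J$ lies in no window of scale $\sigma$, set $f_{u,J}=0$. By Lemma B.6(a), the error is at most $b(u)\le\operatorname{err}(u)$. If $J$ lies in such a window and $|J|=1$, set $f_{u,J}=g_u$ on $J$.

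In the remaining case, $1\le|J|-1\le2A\sigma$. Set
$$
W=3A\sigma,\qquad D_0=\lceil2j(3A/\beta)^2\rceil,
$$
and let $J^+$ be the set of integers within distance $\sigma$ of $J$. Define a probability mass function on $q\mathbb Z\cap[-W,W]$ by
$$
\omega(h)=Z^{-1}\big(1-h^2/W^2\big)^{D_0}.
$$
At least $W/(q\sqrt{2D_0})$ multiples of $q$ satisfy $|h|\le W/\sqrt{2D_0}$, and each contributes at least $1/2$ to $Z$. The support has at most $2W/q$ nonzero points. Therefore
$$
\max\omega\le\frac{3q\sqrt{D_0}}W,\qquad\sum_{|h|>\beta\sigma}\omega(h)\le6\sqrt{D_0}\exp(-2j).\tag{8}
$$

For $s\in J$ define
$$
f_{u,J}(s)=\sum_{i=1}^j(-1)^{i+1}\binom ji\sum_h\omega(h)\,(g_u\mathbf 1_{J^+})(s+ih).
$$
Every $s'\in J^+$ satisfies $|s'-s|\le W$, so the inner sum equals
$$
Z^{-1}\sum_{s'\in J^+}g_u(s')\,\mathbf 1\{s\equiv s'\bmod iq\}\Big(1-\frac{(s'-s)^2}{i^2W^2}\Big)^{D_0}.
$$
Thus $f_{u,J}$ agrees on $J$ with an element of $\mathcal F_D$ for any $D\ge\max(2D_0,2dj)$.

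To bound the error, note that
$$
g_u(s)-f_{u,J}(s)=(-1)^j\sum_h\omega(h)\,\Delta_h^j(g_u\mathbf 1_{J^+})(s)\qquad(s\in J).
$$
When $|h|\le\beta\sigma$, the indicator can be dropped because $j\beta\le1$. Lemma B.6(b) and (8) then give
$$
\|g_u-f_{u,J}\|_J\le\operatorname{err}(u)+6\sqrt{D_0}\,2^{-j}\|g_u\|_1 .
$$
Since $W\ge|J|/2$ and $q\le2d$, (8) also gives
$$
|f_{u,J}|\le\frac{12d\sqrt{D_0}\,2^j}{|J|}\,\|g_u\|_1 .
$$
Both bounds hold in the two simpler cases as well.

Finally, let $f=\int f_{u,J}\,du$ on each piece $J$. Since $\mathcal F_D$ is a finite-dimensional linear space, $f$ agrees on $J$ with one of its elements. Integrating the two bounds and using (7), we obtain
$$
\|P-f\|_1\le(dj)^{O(1)}2^{-j},\qquad |f|\le(dj)^{O(1)}2^j/|J|\quad\text{on }J .
$$
Choose $j=\lceil C'\log(d/\eta)\rceil$ for a large absolute constant $C'$. The error is then at most $\eta$, and both $D$ and the number of pieces are $(kR\log(1/\eta))^{O(1)}$. The pointwise bound becomes $(kR/\eta)^{O(1)}/|J|$. This proves Theorem 3.1. ∎

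## Appendix C. Analysis of Theorem 3.2

Call an interval $I$ *good* if $\|P-\mathcal K_TP\|_I\le\alpha$ for all $1\le T\le|I|$. Every subinterval of a good interval is good.

**Lemma C.1.** *There are at most $t'$ disjoint good intervals whose union has $P$-mass at least $1-\alpha t'$.*

*Proof.* Take $f$ and the partition from Theorem 3.1. In each piece $J$, number the points $1,2,\dots$ from the nearer end. On each side, group the points numbered $2^i,\dots,2^{i+1}-1$ into a block.

Such a block $I$ has length at most $2^i$, and each of its points has at least $2^i-1$ points of $J$ on either side. Proposition 2.1 gives $\mathcal K_Tf=f$ on $I$ for every $T\le|I|$. Hence
$$
\|P-\mathcal K_TP\|_I\le(1+2\rho)\|P-f\|_1\le\alpha,
$$
so every block is good.

Discard the blocks with $2^{i+1}\le\eta|J|/B$. At most $t'$ blocks remain in total. Since $|f|\le B/|J|$, the discarded points carry $|f|$-mass at most $2\eta$ in each piece. Their total $P$-mass is at most $(2t+1)\eta\le\alpha t'$. ∎

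We next describe three events, each of probability at least $1-\delta/3$.

**The first sample.** Consider an interval from Lemma C.1 with mass above $2\alpha$. Except with probability $2\exp(-\alpha m_1)$, both its shortest prefix and its shortest suffix of mass at least $\alpha$ contain a sample point. Shrinking it to the range of the sample points inside it then loses mass at most $2\alpha$ and produces a candidate. We drop the intervals of mass at most $2\alpha$. By a union bound, we obtain a family $\mathcal G$ of at most $t'$ disjoint good candidates with
$$
P\Big(\bigcup\mathcal G\Big)\ge1-3\alpha t'.\tag{9}
$$

**The second sample.** Condition on the first sample and fix a candidate $I$. Each value $\hat f_I(s)$ is an average of $m_2$ independent terms bounded by $\rho/|I|$. Hence $\|\hat f_I-\mathcal K_{|I|}P\|_I$ has expectation at most $\rho/\sqrt{m_2}$, and changing one sample changes it by at most $2\rho/m_2$. There are $O(m_1^2)$ candidates. By the inequalities of McDiarmid and Hoeffding, all of them satisfy
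$$
\|\hat f_I-\mathcal K_{|I|}P\|_I\le\alpha,\qquad|\widehat P(I)-P(I)|\le\alpha.\tag{10}
$$

**The norm estimates.** For $J\subseteq I$, both $|\hat f_I|$ and $|\hat f_J|$ are at most $\rho/|J|$. By Hoeffding's inequality, all $O(m_1^4)$ estimates in Step 3 are within $\alpha$ of the true norms.

Assume that all three events hold. By (10), every good candidate $I$ satisfies
$$
\|\hat f_I-P\|_I\le2\alpha.\tag{11}
$$
For a candidate $J\subseteq I$, this gives $\|\hat f_I-\hat f_J\|_J\le4\alpha$ and $\|\hat f_I\|_J\le\widehat P(J)+3\alpha$. So every good candidate is accepted. Conversely, every accepted $I$ satisfies, for all candidates $J\subseteq I$,
$$
\|\hat f_I-\hat f_J\|_J\le6\alpha,\qquad\|\hat f_I\|_J\le P(J)+6\alpha.\tag{12}
$$

The family $\mathcal G$ is feasible in Step 4. By (9) and (10), the selected intervals therefore have total $P$-mass at least $1-5\alpha t'$.

Cut the selected intervals at the endpoints of the members of $\mathcal G$. This produces at most $3t'$ cells. Each cell $J$ is a candidate, and there are two cases.

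- If $J$ lies in a member of $\mathcal G$, it is good, and (11) and (12) give $\|\hat f-P\|_J\le8\alpha$.
- Otherwise $J$ is disjoint from $\bigcup\mathcal G$, and (12) gives $\|\hat f-P\|_J\le2P(J)+6\alpha$.

Summing over the cells, using (9), and adding the mass outside the selected intervals, we get
$$
\|\hat f-P\|_1\le24\alpha t'+6\alpha t'+5\alpha t'=\varepsilon .
$$
Taking the positive part does not increase this error, and normalizing at most doubles it. Hence $\mathrm{TV}(\widetilde P,P)\le\varepsilon$.

The sample size $m_1+m_2$ has the stated order. Steps 2 and 3 require polynomially many filter values, each computable by Proposition 2.1. Step 4 is a dynamic program over the cut points and the number of intervals used.

To sample from $\widetilde P$, choose a selected interval $I$ uniformly and then a uniform point $s\in I$. Accept $s$ with probability $|I|\max(\hat f(s),0)/\rho$. An accepted point has law $\widetilde P$, and each trial succeeds with probability at least $(1-\varepsilon)/(\rho t')$. ∎

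## Appendix D. Omitted Proofs in Sections 2 and 3

**Proof of Proposition 2.1.** Let $\Pi$ be the orthogonal projector of $\mathbb R^{[T]}$ onto the restrictions of functions in $\mathcal F_D$. Define
$$
\phi_T(h)=\frac1T\sum_{i:\ i,\,i+h\in[T]}\Pi(i,i+h).
$$
If $f\in\mathcal F_D$, then $f(s-i+\cdot)\in\mathcal F_D$. Hence $f(s)=\sum_{i'}\Pi(i,i')f(s+i'-i)$ for every $i\in[T]$, and averaging over $i$ gives $\mathcal K_Tf=f$.

Since $\Pi$ is positive semidefinite, $|\Pi(i,i')|\le\frac12(\Pi(i,i)+\Pi(i',i'))$. Therefore $|\phi_T|\le\operatorname{tr}(\Pi)/T\le\rho/T$.

For the computation, let $\psi(i)$ be the vector of values at $i$ of the spanning functions of $\mathcal F_D$, and let $G=\sum_{i\in[T]}\psi(i)\psi(i)^\top$. Then $\Pi(i,i')=\psi(i)^\top G^\dagger\psi(i')$, where $G^\dagger$ is the pseudoinverse. The entries of $G$ and of $\sum_i\psi(i+h)\psi(i)^\top$ are sums of polynomials of degree at most $2D$ over arithmetic progressions. Faulhaber's formula evaluates them exactly, and the rest is rational linear algebra. ∎

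**Proof of Corollary 3.1.** We use the minimum distance method [11]. Apply Theorem 3.1 with $\eta=\varepsilon/5$, and fix an approximant $f_P$ for each $P\in\mathcal M(k,R,n)$. Let $\mathcal A$ be the class of sets $\{f_P>f_{P'}\}$, and put $\|\mu\|_{\mathcal A}=\sup_{X\in\mathcal A}|\mu(X)|$.

The function $f_P-f_{P'}$ has at most $2t$ pieces, each from a linear space of dimension at most $\rho$. By Sauer's lemma, $\mathcal A$ induces at most $(m+1)^{2t(\rho+1)}$ subsets of any $m$ points. Its VC dimension is thus $O(t\rho\log(t\rho))$. With the stated sample size, the empirical distribution $\widehat Q$ satisfies $\|\widehat Q-Q\|_{\mathcal A}\le\eta$ with probability at least $1-\delta$.

The set $\{f_P>f_{P'}\}$ maximizes $X\mapsto\sum_{s\in X}(f_P-f_{P'})(s)$. Since $f_P-f_{P'}$ is within $\ell^1$ distance $2\eta$ of $P-P'$, it follows that
$$
\mathrm{TV}(P,P')\le\|P-P'\|_{\mathcal A}+2\eta .
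$$
Let $\widetilde P$ minimize $\|P-\widehat Q\|_{\mathcal A}$ over $\mathcal M(k,R,n)$ to within $\eta$. For every $P$ in the class,
$$
\mathrm{TV}(\widetilde P,Q)\le\mathrm{TV}(P,Q)+2\|P-\widehat Q\|_{\mathcal A}+3\eta\le3\,\mathrm{TV}(P,Q)+5\eta.\qquad∎
$$

**Proof of Theorem 3.3.** We use the standard fact that learning an arbitrary distribution on $M\ge2$ points to a small error $\varepsilon$, with probability $3/4$, requires $\Omega(M/\varepsilon^2)$ samples (see [3]).

(a) Let $a=\lfloor k/2\rfloor$. For $i,l\in[a]$, set
$$
\gamma_i=\frac12+\frac i{2a+2},\qquad b_l=\frac l{a+1}.
$$
Given a distribution $\mu$ on $[a]\times[a]\times\{0,\dots,R-1\}$, build a chain on states $x_1,\dots,x_a,y_1,\dots,y_a$ as follows.

- It starts at $x_i$ with the marginal probability of $i$ under $\mu$.
- At $x_i$ it stays, with reward $0$, with probability $1-n^{-\gamma_i}$. Otherwise it moves to $y_l$ with reward $r$, where $(l,r)\sim\mu(\cdot\mid i)$.
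- It never leaves $y_l$, where each step earns $R$ with probability $b_l$ and $0$ otherwise.

Equivalently, draw $(i,l,r)\sim\mu$ and a geometric time $T$ of mean $n^{\gamma_i}$. Then $S=r+R\cdot\mathrm{Bin}(n-T,b_l)$ if $T\le n$, and $S=0$ otherwise. The channel from $(i,l,r)$ to $S$ does not depend on $\mu$.

Given $(i,l,r)$, we have $b_ln-S/R=b_lT+O_P(\sqrt n)$. Since $1/2<\gamma_i<1$, as $n\to\infty$,
$$
S\bmod R\to r,\qquad\frac S{Rn}\to b_l,\qquad\frac{\log|b_ln-S/R|}{\log n}\to\gamma_i
$$
in probability. So for large $n$, a fixed decoder recovers each triple from $S$ with error probability at most $\varepsilon$.

Now pass samples from $\mu$ through the channel, run the learner, and push its output through the decoder. This learns $\mu$ to error $2\varepsilon$, which requires $\Omega(a^2R/\varepsilon^2)$ samples.

(b) Let $\mu$ be any distribution on $\{0,\dots,n\}$. Use an initial state that earns $1$ each time it stays, and an absorbing state that earns $0$. At step $i+1$, let the chain move to the absorbing state, with reward $0$, with probability $\mu(i)/\mu(\{i,\dots,n\})$, reading $0/0$ as $1$. Then $S$ has law $\mu$. ∎

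## Appendix E. Technical Lemmas

**Lemma E.1** ([17, Proposition 1.1]). *In a homogeneous Markov chain with $k$ states and any initial state, the probability that a given state is first visited at time $i\ge1$ is at most $k/i$.*

The cited result covers $i>k$, and the bound is trivial otherwise.

**Lemma E.2** (Maximal Bernstein inequality [14]). *Let $X_1,\dots,X_M$ be independent Bernoulli variables of mean $p$, and let $L>0$. With probability at least $1-2\exp(-L)$,*
$$
\max_{m\le M}\Big|\sum_{i\le m}(X_i-p)\Big|\le\sqrt{2MpL}+L .
$$

**Lemma E.3** (BEST theorem and Whittle's formula [18, 19]). *Let the chain start at $x_0$. Suppose $N\in\mathbb Z_{\ge0}^E$ has $\ell(N)=n$ and $N_{x_0}>0$, and that for some state $x_*$ its outflow minus inflow at each $x$ equals $\mathbf 1\{x=x_0\}-\mathbf 1\{x=x_*\}$. Then*
$$
\mathbb P(\mathbf N=N)=\operatorname{Tree}(N)\cdot N_{x_*}!\prod_{x\ne x_*:\,N_x>0}(N_x-1)!\ \cdot\prod_{e\in E}\frac{p_e^{N_e}}{N_e!}.
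$$
*Here $\operatorname{Tree}(N)=\sum_{\mathcal T}\prod_{e\in\mathcal T}N_e$, where $\mathcal T$ ranges over the spanning trees of $\{x:N_x>0\}\cup\{x_*\}$ with all edges directed toward $x_*$.*
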